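\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Near-Optimal Gradient Confusion without the Jacobian\\ via Decoy Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Test-time wrappers defend against score-based attacks by returning scores that are close to the true ones but point in a misleading direction. The Gradient Confusion Defense chooses these scores using the model's Jacobian. We ask what a wrapper needs to read in order to defeat every adaptive attacker, and we answer this for linear classifiers with Gaussian weights. Let the attacker make $Q\ge d^4$ queries in a $d$-dimensional ball of radius $R$, let scores be distorted by at most $\epsilon$, and put $M=\epsilon\sqrt d/R$. For wrappers that read only the score and the Jacobian, the optimal attack success probability is $\Theta(\min\{1,\sqrt{\log Q}/M\})$, which rounding the score already achieves. We then introduce the \textbf{Decoy Rounding Defense (DRD)}, which splits the score into secret, input-dependent shares and rounds each share. DRD is stateless, preserves labels, is deterministic given its key, and computes no derivatives. It lowers the success probability of every attack to $\exp(-\Omega(M^2/\log Q))$, and its guarantee extends to multiclass networks with an arbitrary backbone and a Gaussian head. The exponent is optimal up to the factor $\log Q$: a martingale argument shows that one fixed attack breaks every stateless wrapper with probability $\exp(-O(M^2))$.
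\end{abstract}

\section{Introduction}

A classifier that publishes confidence scores lets an attacker estimate its gradient by finite differences \citep{ilyas}. A cheap response is to keep the classifier and perturb what it publishes. The perturbation should be small, should keep the predicted label, and ideally should not depend on a record of earlier queries.

The Gradient Confusion Defense (GCD) of \citet{javeri} replaces the adversarial loss $f$ by a loss $\tilde f$ with nearby values and a misaligned gradient. Its authors attribute its advantage over earlier wrappers to two features. It uses the Jacobian, and it introduces a deterministic bias that repeated queries cannot average away. Their theorems concern two particular update rules, so they leave open how much either feature is worth against the best attacker.

We therefore ask: \emph{What must a wrapper read in order to confuse every attacker, and how reliably can it do so?} In a linear model, the Jacobian improves on simple rounding by at most a constant factor. Secret linear features of the query improve on it exponentially. Table~\ref{tab:main} summarizes the answer.

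\begin{table}[h]
\centering
\caption{Success probability of the best attack on the best wrapper in each class, for $M^2\ge C\log Q$ (Theorem~\ref{thm:main}).}
\label{tab:main}
\begin{tabular}{ll}
\toprule
The wrapper reads & Optimal success probability\\
\midrule
score, or score and Jacobian & $\Theta(\sqrt{\log Q}/M)$\\
score and query, or whole model and query & between $e^{-CM^2}$ and $2e^{-cM^2/\log Q}$\\
whole model and all queries so far & at most $e^{-cd}$\\
\bottomrule
\end{tabular}
\end{table}

We make three contributions.
\begin{itemize}
\item We introduce DRD and prove that it makes the success probability of \emph{every} adaptive attack exponentially small, without knowing which input is under attack (Theorem~\ref{thm:drd}).
\item We prove a dimension-free limit on gradient misalignment for any two uniformly close losses (Theorem~\ref{thm:limit}). It implies that DRD is near-optimal among all stateless wrappers.
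\item We determine, up to constants, the best security available from the score and the Jacobian alone (Theorem~\ref{thm:main}). These are the inputs that GCD uses.
\end{itemize}

\section{Related Works}

\paragraph{Black-box defenses.}
AAA \citep{chen} and the Dashed Line Defense (DLD) \citep{fu} apply a non-monotone map to the margin. RLS \citep{dashtbani} rescales logits at random, and \citet{qin} add input noise. The closest guarantee to ours is that of \citet{fu}, who prove an exponentially small success probability for greedy search with short steps. Theorem~\ref{thm:main} shows that no bounded-distortion map of the margin has such a guarantee against all attacks. Rounded scores were considered by \citet{tramer} and \citet{aithal}.

\paragraph{Bounds against all attackers.}
\citet{gluch} bound the number of label queries in terms of the entropy of the decision boundary. \citet{singer} and \citet{risteski} show that small oracle errors can make convex optimization hard. Their idea gives a defense when the clean input $x_0$ is known: report $f(x_0)$ whenever this is accurate enough. A stateless wrapper does not know $x_0$ and must protect all inputs with one function.

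\paragraph{Techniques.}
Randomly shifted rounding is classical; see \citet{saks}, and \citet{hoza} for adaptive queries. The case $k=1$ of DRD is this technique, and its failure probability decays only as the reciprocal of the distortion. Splitting a Gaussian into independent summands is known as data thinning \citep{neufeld}. Union bounds over the times at which answers change are standard in adaptive data analysis \citep{roth,blum}. Studying a function of a Gaussian through the quadratic variation of its Brownian martingale follows \citet{eldan}. To our knowledge, rounding shares to obtain exponential security is new, as are the two lower bounds.

\section{Preliminaries}

We mainly treat two classes. The adversarial loss $f:\R^d\to\R$ is the signed logit gap, and the clean input $x_0$ has margin $\Delta=f(x_0)>0$. We write $f_\mu(x)=\E f(x+\mu u)$ with $u\sim\N(0,I)$, and $\bar\Phi$ for the standard normal upper tail. The letters $c,C$ denote positive absolute constants. All maps are assumed measurable.

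\paragraph{Attacks.}
The attacker knows $x_0$ and the defense algorithm, and is computationally unbounded. It makes $Q\ge4$ adaptive queries in a threat set $\B\ni x_0$, with its final submission counted as a query. It \emph{succeeds} if some query has $f(x)<0$.

\paragraph{Wrappers.}
A wrapper of distortion $\epsilon$ answers $x$ with a number that is within $\epsilon$ of $f(x)$ and never has the opposite sign. It may use an independent secret key and fresh randomness at each query. It is not told $x_0$. We call it
\begin{itemize}
\item \emph{pointwise} if it otherwise reads only $f(x)$ and $\nabla f(x)$;
\item \emph{stateless} if it may read $x$ and the whole function $f$;
\item \emph{stateful} if it may also read the attacker's earlier queries.
\end{itemize}

\paragraph{Label preservation.}
Given any $\tilde f$ with $|\tilde f-f|\le\epsilon$, we can return $\sign(f(x))\,|\tilde f(x)|$, where $\sign(0)=1$. This still has distortion $\epsilon$. Until its first success the attacker sees $|\tilde f|$, which it could compute from $\tilde f$. It therefore suffices to prove security against attackers who see $\tilde f$ itself.

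\section{Decoy Rounding Defense (DRD)}

Let $\phi(x)\in\R^m$ be the input to the classifier's last layer. Fix a number of shares $k$ and a step $s=2\epsilon/k$. Write $[t]=s\lfloor t/s+1/2\rfloor$ for rounding to $s\mathbb Z$. The key consists of independent \emph{decoy heads} $r_1,\dots,r_k\sim\N(0,I_m)$, with average $\bar r$, and independent offsets $U_1,\dots,U_k$ uniform on $[0,s)$. DRD computes
\begin{equation}\label{eq:drd}
a_i(x)=\frac{f(x)}{k}+\frac{\langle r_i-\bar r,\phi(x)\rangle}{\sqrt k},
\qquad
\tilde f(x)=\sum_{i=1}^k\bigl([a_i(x)+U_i]-U_i\bigr),
\end{equation}
and then fixes the sign as above. The shares $a_i(x)$ sum to $f(x)$, so $|\tilde f-f|\le ks/2=\epsilon$ for every model, key and input. The overhead is $k$ inner products.

\subsection{Theoretical Analysis}

Security requires that the attacker not already know the model. We express this by a prior on the last layer.

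\begin{assumption}\label{as:head}
We have $f(x)=\Delta+\langle w,\phi(x)-\phi(x_0)\rangle$, where $w\sim\N(0,I_m)$ is independent of $\Delta$ and of the attacker's initial knowledge. The map $\phi$ is fixed, bounded on $\B$, and may be public.
\end{assumption}

No smoothness is required of $\phi$, and $\B$ may be a ball in any norm. Define
\[
\sigma=\sup_{x\in\B}\|\phi(x)-\phi(x_0)\|,\qquad
\omega=\E\sup_{x\in\B}\langle w,\phi(x)-\phi(x_0)\rangle,\qquad
M=\frac{\epsilon}{\sigma}.
\]
Thus $\sigma$ bounds the standard deviation of the effect of a blind perturbation, and $\omega$ is the expected effect of the best white-box perturbation.

\begin{theorem}\label{thm:drd}
Under Assumption~\ref{as:head}, the following hold for every $Q$-query attack on DRD.
\begin{enumerate}
\item[(a)] If $k=1$ and $\Delta\ge2\epsilon$, it succeeds with probability at most $2\sqrt{\log Q}/M$.
\item[(b)] Let $\gamma\in(0,1]$. If $1\le k\le \gamma^4M^2/(220\log Q)$ and $\Delta\ge\gamma\omega+3\epsilon$, it succeeds with probability at most $2e^{-\gamma^2k}$.
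\end{enumerate}
\end{theorem}

Appendix~\ref{app:drd} contains the proof.

\paragraph{Implications of Theorem~\ref{thm:drd}.}
Up to an additive $3\epsilon$, the attacker is held to a fraction $\gamma$ of the white-box effect. The mechanism is easiest to see in a linear model. A rounded score hides the gradient unless $x_0$ is near a rounding threshold, in which case it reveals the whole gradient. Under DRD, a threshold reveals the gradient of one share, whose cosine with $\nabla f$ is about $k^{-1/2}$. The decoys are scaled so that the gradients of the shares are independent. Learning one share therefore does not help to reach the thresholds of the others, and the attacker needs about $\gamma^2k$ separate pieces of luck.

\paragraph{Choosing $k$.}
More shares force a finer grid, which makes each share easier to expose. The exposure probability is at most $2\sqrt{k\log Q}/M$, and we take $k$ as large as possible while keeping this below $\gamma^2/e^2$. For fixed $\gamma$, this gives $k=\Theta(M^2/\log Q)$.

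\subsection{Returning Probability Vectors}

For $K$ logits, apply \eqref{eq:drd} to each logit with an independent key. If the largest rounded logit does not belong to the predicted class, swap those two entries, as GCD does. Return the softmax.

\begin{corollary}\label{cor:multi}
This wrapper preserves the top-1 label and changes the probability vector by at most $\epsilon$ in $\ell_1$. Suppose that the logits have the form in Assumption~\ref{as:head}, with heads independent of each other and of the clean logits. If $k$ is as in Theorem~\ref{thm:drd}(b) and the clean logit margin exceeds $2\gamma\omega+6\epsilon$, then every $Q$-query attack changes the label with probability at most $2Ke^{-\gamma^2k}$.
\end{corollary}

\section{Adaptive Attack Evaluation}

We now compare DRD with all other wrappers by constructing attacks that apply to an entire class.

\subsection{Setup}

\begin{assumption}\label{as:lin}
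Assumption~\ref{as:head} holds with $\phi(x)=x/\sqrt d$ and $\B=\{x:\|x-x_0\|_2\le R\}$. The margin $\Delta$ is uniform on $[R/4,R/2]$. The dimension $d$ exceeds an absolute constant, and $R/\sqrt d\le\epsilon\le R/100$.
\end{assumption}

Here $\|\nabla f\|$ concentrates at $1$, so a white-box attack almost always succeeds. We have $\sigma=R/\sqrt d$, $\omega\le R$, and $M=\epsilon\sqrt d/R\in[1,\sqrt d/100]$. For each class of wrappers, let
\[
\mathsf P_{\rm class}=\inf_{\text{wrappers in the class}}\ \sup_{x_0}\ \sup_{\text{attacks}}\ \Pp(\text{success}).
\]

\subsection{A Limit on Gradient Misalignment}

Our attack estimates the gradient at a random point with a random smoothing radius. The following theorem explains why this works. It needs neither assumption.

\begin{theorem}\label{thm:limit}
Let $f:\R^d\to\R$ be Lipschitz, let $|\tilde f-f|\le\epsilon$ everywhere, and fix $x_0\in\R^d$ and $\nu,\theta>0$. Draw $t$ uniformly from $[0,\nu^2/2]$, draw $y\sim\N(x_0,tI)$, and put $\mu=\sqrt{\nu^2-t}$. Then
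\[
\Pp\bigl(\|\nabla\tilde f_\mu(y)-\nabla f_\mu(y)\|\le\theta\bigr)\ \ge\ \bar\Phi\Bigl(\frac{2\epsilon}{\theta\nu}\Bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:attack}. Along a Brownian path, the squared gradient error accumulates as the quadratic variation of a martingale confined to $[-\epsilon,\epsilon]$. A wrapper that keeps the gradient misaligned makes this martingale fluctuate, and with a Gaussian tail probability the fluctuation uses up the distortion budget.

\subsection{Results and Analysis}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:lin}, for $Q\ge d^4$:
\begin{enumerate}
\item[(i)] $c\min\{1,\sqrt{\log Q}/M\}\le \mathsf P_{\rm pointwise}\le 2\sqrt{\log Q}/M$;
\item[(ii)] $e^{-39M^2}\le \mathsf P_{\rm stateless}\le 2e^{-cM^2/\log Q}$;
\item[(iii)] $\mathsf P_{\rm stateful}\le e^{-cd}$ if $M^2\ge C\log Q$.
\end{enumerate}
The upper bounds hold for all $Q\ge4$, and DRD attains those in (i) and (ii). The lower bound in (ii) uses only $O(dM^2)$ queries and holds even if the wrapper is told $x_0$.
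\end{theorem}

The proof is in Appendix~\ref{app:attack}. Part (iii) is a routine adaptation of the lazy-update argument of \citet{roth}. We include it to show that the lower bound in (ii) is caused by statelessness.

\paragraph{Comparison with Other Defenses.}
On a model with logits $(f,0)$, GCD computes its answer from the probability vector and the Jacobian, so it is pointwise. The same is true of its Bernoulli switching variant, and of AAA, DLD and RLS. Part (i) applies to each of them whenever its distortion is at most $\epsilon$. Our attacks need this bound only where $|f|\le3R$. For $R\le1$, a sufficiently small $\ell_1$ budget $\xi$ on probabilities gives $\epsilon=O(\xi)$ on that range.

For example, take $\epsilon=R/100$ and $Q=d^4$. Every pointwise wrapper is then broken with probability $\Omega(\sqrt{\log d/d})$, while DRD is broken with probability $\exp(-\Omega(d/\log d))$. More generally, within the range of Assumption~\ref{as:lin}, a small success probability $\delta$ costs a pointwise wrapper distortion $\Theta(\sigma\sqrt{\log Q}/\delta)$. It costs DRD only $O(\sigma\sqrt{\log Q\,\log(1/\delta)})$.

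\section{Discussion and Conclusion}

Gradient confusion can be made provable against all adaptive attackers by a deterministic, stateless wrapper. In the linear model, the gain comes from secret features of the query, and access to the Jacobian cannot substitute for them.

The results have three limitations. First, queries must stay in the threat set, and the attacker has no prior information about the head. Some restriction of this kind is unavoidable, because a label-preserving wrapper cannot stop transfer attacks or label-only attacks that start across the boundary.

Second, we report no experiments, and our constants are large. The pointwise lower bound concerns linear models, where the Jacobian does not vary with the query. It does not contradict the gains measured for GCD on deep networks at $1000$ queries.

Third, the exponents in Theorem~\ref{thm:main}(ii) differ by a factor of $\log Q$, and we do not know which is correct. A stronger attack would have to exploit the wrapper's ignorance of $x_0$. Indeed, a wrapper that knows $x_0$ can report $\Delta$ whenever $|f(x)-\Delta|\le\epsilon$. By a union bound along the constant transcript, it is broken with probability at most $Qe^{-M^2/2}$.

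\appendix

\section{Notations and Standard Facts}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\Delta,\ \epsilon,\ Q,\ \B$ & clean margin, distortion, query budget, threat set\\
$\sigma,\ \omega,\ M$ & blind effect, white-box effect, $\epsilon/\sigma$\\
$k,\ s,\ [\cdot]$ & number of shares, step $2\epsilon/k$, rounding to $s\mathbb Z$\\
$w_i,\ e_i$ & weight vector and phase of share $i$\\
$\nu^2,\ \mu$ & total variance of a probe, smoothing radius\\
\bottomrule
\end{tabular}
\end{center}

We use $2\bar\Phi(t)\le e^{-t^2/2}$ for $t\ge0$, and two standard theorems.

\paragraph{Gaussian concentration.}
If $h$ is $L$-Lipschitz and $Z\sim\N(0,I)$, then $\Pp(h(Z)>\E h(Z)+t)\le e^{-t^2/(2L^2)}$ for $t>0$ \citep[Theorem 5.6]{blm}. In particular, $\Pp(\|Z\|>2\sqrt d)\le e^{-d/2}$ in $\R^d$.

\paragraph{Dambis--Dubins--Schwarz theorem.}
A continuous martingale can be written as $N_t=N_0+\beta_{\langle N\rangle_t}$, where $\langle N\rangle$ is its quadratic variation and $\beta$ is a standard Brownian motion on a possibly enlarged probability space \citep[Chapter V]{ry}.

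\section{Theoretical Analysis of Decoy Rounding}\label{app:drd}

\subsection{Auxiliary Lemmas}

Write $v(x)=\phi(x)-\phi(x_0)$, and define
\[
w_i=\frac wk+\frac{r_i-\bar r}{\sqrt k},\qquad
e_i=a_i(x_0)+U_i-[a_i(x_0)+U_i].
\]

\begin{lemma}\label{lem:shares}
The variables $\Delta,w_1,\dots,w_k,e_1,\dots,e_k$ are independent. Each $w_i$ is $\N(0,I/k)$, each $e_i$ is uniform on $[-s/2,s/2)$, and $\sum_iw_i=w$. Moreover,
\begin{equation}\label{eq:view}
\tilde f(x)=\Delta-\sum_{i=1}^k e_i+\sum_{i=1}^k\bigl[e_i+\langle w_i,v(x)\rangle\bigr].
\end{equation}
\end{lemma}

\begin{proof}
The $w_i$ sum to $w$, are independent of $\Delta$, and are centered and jointly Gaussian. Their covariances are
\[
\E\,w_iw_j^\top=\frac1{k^2}I+\frac1k\Bigl(\delta_{ij}-\frac1k\Bigr)I=\frac{\delta_{ij}}kI .
\]
Given $\Delta$, $w$ and the decoy heads, the offsets make the $e_i$ independent and uniform. Finally, $a_i(x)=a_i(x_0)+\langle w_i,v(x)\rangle$, and rounding commutes with shifts by $s\mathbb Z$. Hence
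\[
[a_i(x)+U_i]-U_i=a_i(x_0)-e_i+[e_i+\langle w_i,v(x)\rangle].
\]
Summing over $i$ gives \eqref{eq:view}.
\end{proof}

Say that a query $x$ \emph{exposes} share $i$ if $[e_i+\langle w_i,v(x)\rangle]\ne0$. Let $S$ be the set of shares exposed by at least one query of the attack. Every query $x$ then satisfies
\begin{equation}\label{eq:hidden}
|\langle w_i,v(x)\rangle|<s\qquad\text{for all }i\notin S.
\end{equation}

\begin{lemma}\label{lem:expose}
Let $p=2\sqrt{k\log Q}/M$. For every attack and every $A\subseteq\{1,\dots,k\}$, we have $\Pp(S=A)\le p^{|A|}$.
\end{lemma}

\begin{proof}
Condition on $\Delta$, the phases $e_i$ and the attacker's coins. The attack is now a deterministic map from answer sequences to queries in $\B$. Extend it arbitrarily to sequences that cannot occur.

Put $b_i=s/2-|e_i|$. Exposing share $i$ requires $|\langle w_i,v(x)\rangle|\ge b_i$. A query chosen independently of $w_i$ therefore does so with probability at most
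\[
q_i=\exp\bigl(-kb_i^2/(2\sigma^2)\bigr).
\]
Split $A$ into $A_0=\{i\in A:Qq_i\ge1\}$ and $A_1=A\setminus A_0$.

Fix times $t_i\in\{1,\dots,Q\}$ for $i\in A_1$. Define a \emph{virtual run} of the attack in which query number $t$ is answered by \eqref{eq:view}, with the last sum restricted to $A_0\cup\{i\in A_1:t_i\le t\}$. Suppose that, in the real run, $S=A$ and each $i\in A_1$ is first exposed at time $t_i$. Then all omitted terms vanish, so the two runs coincide by induction on $t$. In particular, virtual query $t_i$ exposes share $i$ for every $i\in A_1$.

We bound the probability of this last event. Virtual query $t$ depends only on those $w_j$ with $j\in A_0$, or with $j\in A_1$ and $t_j<t$. Reveal the vectors indexed by $A_0$, and then those indexed by $A_1$ in nondecreasing order of $t_i$. Just before $w_i$ is revealed, virtual query $t_i$ is already determined, and $w_i$ is independent of everything revealed. The event therefore has probability at most $\prod_{i\in A_1}q_i$.

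Summing over the $Q^{|A_1|}$ choices of times bounds the conditional probability of $S=A$ by $\prod_{i\in A}\min\{1,Qq_i\}$. The variables $b_i\sqrt k/\sigma$ are independent and uniform on $[0,M/\sqrt k]$. With $u_0=\sqrt{2\log Q}$,
\[
\E\min\{1,Qq_i\}\le\frac{\sqrt k}{M}\int_0^\infty\min\{1,Qe^{-u^2/2}\}\,du
\le\frac{\sqrt k}{M}\Bigl(u_0+\frac1{u_0}\Bigr)\le p,
\]
where the last step uses $Q\ge4$. Taking expectations proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:drd}}

For (a), if $S=\emptyset$, then \eqref{eq:hidden} gives $f(x)>\Delta-2\epsilon\ge0$ at every query. Lemma~\ref{lem:expose} gives $\Pp(S\ne\emptyset)\le2\sqrt{\log Q}/M$. We now prove (b).

\paragraph{Step 1: few shares are exposed.}
Since $220>4e^4$, the bound on $k$ gives $e^2p\le\gamma^2$. By Lemma~\ref{lem:expose},
\[
\Pp(|S|\ge\gamma^2k)\le\sum_A p^{|A|}e^{2(|A|-\gamma^2k)}
=e^{-2\gamma^2k}(1+e^2p)^k\le e^{-\gamma^2k}.
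\]

\paragraph{Step 2: few shares give little progress.}
For a fixed set $A$, the vector $w_A=\sum_{i\in A}w_i$ has law $\N(0,|A|I/k)$. The map $z\mapsto\sup_{x\in\B}\langle z,v(x)\rangle$ is $\sigma$-Lipschitz and has standard Gaussian mean $\omega$. Hence
\begin{equation}\label{eq:sup}
\sup_{x\in\B}\langle -w_A,v(x)\rangle\le\sqrt{|A|/k}\,\bigl(\omega+2\sigma\sqrt k\bigr)
\end{equation}
except with probability $e^{-2k}$. It holds for all $A$ simultaneously except with probability $2^ke^{-2k}\le e^{-k}$. Also $2\sigma\sqrt k\le\epsilon$, because $k\le M^2/4$.

\paragraph{Step 3: combine.}
With probability at least $1-2e^{-\gamma^2k}$, we have $|S|<\gamma^2k$ and \eqref{eq:sup} holds for $A=S$. By \eqref{eq:hidden}, every query then satisfies
\begin{equation}\label{eq:progress}
f(x)-\Delta=\langle w_S,v(x)\rangle+\sum_{i\notin S}\langle w_i,v(x)\rangle
\ge-\gamma(\omega+\epsilon)-ks\ge-\gamma\omega-3\epsilon.
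\end{equation}
Thus $f(x)\ge0$ at every query. \qed

\subsection{Proof of Corollary~\ref{cor:multi}}

Let $z$ and $\tilde z$ be the true and rounded logits. Almost surely, the coordinates of $\tilde z$ lie in distinct cosets of $s\mathbb Z$, so they never tie. If $z_i\ge z_j$ and $\tilde z_i<\tilde z_j$, then both rounded values lie in $[z_i-\epsilon,z_j+\epsilon]$. Each is therefore within $\epsilon$ of both $z_i$ and $z_j$, and the swap keeps $\|\tilde z-z\|_\infty\le\epsilon$.

At a probability vector $y$, the derivative of softmax in direction $h$ has $\ell_1$ norm
\[
\sum_jy_j|h_j-\langle y,h\rangle|\le\Bigl(\sum_jy_jh_j^2\Bigr)^{1/2}\le\|h\|_\infty .
\]
This proves the distortion claim.

Until the label first changes, the attacker could perform the swap and softmax itself. We may therefore let it see the unswapped $\tilde z$. For each class, condition on the clean logits and on all other heads and keys. The derivation of \eqref{eq:progress} did not use the value of $\Delta$, and the same argument bounds upward movement. Apply the downward bound to the clean class and the upward bound to each other class, and take a union bound. \qed

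\section{Theoretical Analysis of Adaptive Attacks}\label{app:attack}

\subsection{Proof of Theorem~\ref{thm:limit}}

Let $G=\tilde f-f$, $T=\nu^2/2$ and $\mu(t)=\sqrt{\nu^2-t}$. Let $B$ be a standard Brownian motion in $\R^d$. For $t\le T$, set
\[
N_t=G_{\mu(t)}(x_0+B_t)=\E\bigl[G(x_0+B_{\nu^2})\mid (B_r)_{r\le t}\bigr].
\]
This is a continuous martingale with $|N_t|\le\epsilon$. The function $(t,x)\mapsto G_{\mu(t)}(x)$ is smooth for $t<\nu^2$, so It\^o's formula gives
\[
\langle N\rangle_T=\int_0^T\|\nabla G_{\mu(t)}(x_0+B_t)\|^2\,dt .
\]
Replacing $G$ by $-G$ if necessary, assume $N_0\ge0$. Write $N_t=N_0+\beta_{\langle N\rangle_t}$, and put $a=\theta^2T/2$.

If $\langle N\rangle_T\ge a$, then $\langle N\rangle_t$ takes every value in $[0,a]$, which forces $\max_{r\le a}\beta_r\le\epsilon$. By the reflection principle,
\[
\Pp(\langle N\rangle_T<a)\ge\Pp\Bigl(\max_{r\le a}\beta_r>\epsilon\Bigr)
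=2\bar\Phi\Bigl(\frac{\epsilon}{\sqrt a}\Bigr)=2\bar\Phi\Bigl(\frac{2\epsilon}{\theta\nu}\Bigr).
\]
When $\langle N\rangle_T<a$, the integrand is at most $\theta^2$ on at least half of $[0,T]$. For an independent uniform $t$, the pair $(t,x_0+B_t)$ has the law of $(t,y)$ in the theorem. \qed

\subsection{A Single Attack Trial}

Work under Assumption~\ref{as:lin}. Call $w$ \emph{typical} if $0.8\le\|\nabla f\|\le2$. For large $d$, this has probability at least $1/2$. For both lower bounds, we fix a typical $w$ and the key of a stateless wrapper. We write $\tilde f(x)$ for its answer averaged over any fresh randomness.

Set $\nu=\sigma/2$ and $n=\lceil8000dM^2\rceil\le d^2$. A \emph{trial} with a possibly random parameter $t\in[0,\nu^2/2]$ has three steps.
\begin{enumerate}
\item Put $\mu=\sqrt{\nu^2-t}$. Draw $y\sim\N(x_0,tI)$ and $u_1,\dots,u_n\sim\N(0,I)$ independently. Abort if any point $y\pm\mu u_j$ lies outside $\B$.
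\item Query these points, obtain answers $Y_j^\pm$, and form $\hat g=\frac1n\sum_j\frac{Y_j^+-Y_j^-}{2\mu}u_j$.
\item If $\hat g\ne0$, query $x_0-R\hat g/\|\hat g\|$.
\end{enumerate}
Call $(t,y)$ \emph{aligned} if $\|\nabla\tilde f_\mu(y)-\nabla f\|\le1/2$, or if $\nabla\tilde f_\mu(y)=\lambda\nabla f$ for some $\lambda\ge1/4$.

\begin{lemma}\label{lem:trial}
For each fixed $\Delta\in[R/4,R/2]$, a trial succeeds with probability at least $\frac12\Pp(\text{aligned})-2d^2e^{-d/2}$.
\end{lemma}

\begin{proof}
Each point $y\pm\mu u_j$ has law $\N(x_0,\nu^2I)$, and $R=2\nu\sqrt d$. The trial therefore aborts with probability at most $2ne^{-d/2}$. It remains to analyze the trial with the abort rule removed.

Given $(t,y)$, the summands of $\hat g$ are independent with mean $\nabla\tilde f_\mu(y)$. Each has the form $(\langle\nabla f,u\rangle+\eta)u$, where $|\eta|\le\epsilon/\mu\le2\sqrt2M$. Its second moment is at most
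\[
2(d+2)\|\nabla f\|^2+16dM^2\le40dM^2 .
\]
By Chebyshev's inequality, $\|\hat g-\nabla\tilde f_\mu(y)\|\le0.1$ with conditional probability at least $1/2$.

Suppose also that $(t,y)$ is aligned. Then $\hat g$ or $\hat g/\lambda$ lies within $0.6$ of $\nabla f$. Since $\|\nabla f\|\ge0.8$,
\[
\langle\nabla f,\hat g/\|\hat g\|\rangle\ge\sqrt{0.8^2-0.6^2}>1/2 .
\]
The final query has loss less than $\Delta-R/2\le0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Upper bounds in (i) and (ii).}
DRD with $k=1$ is pointwise, and $\Delta\ge2\epsilon$. Theorem~\ref{thm:drd}(a) therefore gives the upper bound in (i).

For (ii), take $\gamma=1/5$, so that $\gamma\omega+3\epsilon\le0.23R<\Delta$. Let $k=\lfloor M^2/(137500\log Q)\rfloor$. If $k\ge1$, Theorem~\ref{thm:drd}(b) gives the bound $2e^{-k/25}\le2e^{-cM^2/\log Q}$. If $k=0$, the claimed bound exceeds $1$ for small $c$.

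\paragraph{Lower bound in (ii).}
Run one trial with $t$ uniform on $[0,\nu^2/2]$. Theorem~\ref{thm:limit} with $\theta=1/2$ gives
\[
\Pp(\text{aligned})\ge\bar\Phi(8M)\ge\frac{8M}{1+64M^2}\cdot\frac{e^{-32M^2}}{\sqrt{2\pi}}\ge e^{-36M^2}.
\]
Since $36M^2\le0.0036d$, Lemma~\ref{lem:trial} gives success probability at least $\frac14e^{-36M^2}$ for large $d$. Averaging over $w$ gives at least $\frac18e^{-36M^2}\ge e^{-39M^2}$. The argument holds for every $\tilde f$, including one that depends on $x_0$.

\paragraph{Lower bound in (i).}
Run $\lfloor Q/(2n+1)\rfloor\ge Q/(6d^2)$ independent trials with $t=\nu^2/2$, so that $\mu=\sqrt t=\sigma/(2\sqrt2)$. Put $\tau=\mu\|\nabla f\|$. Then $\epsilon/(4M)\le\tau\le\epsilon$, and $f(y)\sim\N(\Delta,\tau^2)$.

\emph{Step 1: the response must rise somewhere.}
The gradient of $f$ is constant. A pointwise wrapper therefore has $\tilde f=\psi\circ f$, where $|\psi(r)-r|\le\epsilon$ and $\psi$ depends on $w$ and the key but not on $\Delta$. Let $\Psi(r)=\E\psi(r+\tau Z)$ with $Z\sim\N(0,1)$. Then
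\[
\nabla\tilde f_\mu(y)=\Psi'(f(y))\nabla f,\qquad
|\Psi(r)-r|\le\epsilon,\qquad
\Psi'\le1+\frac\epsilon\tau\le\frac{2\epsilon}\tau .
\]
A trial is thus aligned whenever $f(y)\in H:=\{r:\Psi'(r)\ge1/4\}$. For any interval $I$ of length $4\epsilon$,
\[
2\epsilon\le\int_I\Psi'\le\epsilon+\frac{2\epsilon}{\tau}|H\cap I|,
\qquad\text{so}\qquad |H\cap I|\ge\frac\tau2 .
\]

\emph{Step 2: many margins are close to a rise.}
Let $\ell=\min\{\epsilon,\tau\sqrt{(\log Q)/2}\}$, and note that $\ell\ge\tau$. Cut $I$ into equal pieces with length in $[\ell/2,\ell]$. Some piece $J$ satisfies
\[
|H\cap J|\ge\frac{\tau|J|}{8\epsilon}\ge\frac{\tau}{64M}.
\]
Choose disjoint intervals $I\subseteq[R/4,R/2]$ of length $4\epsilon$ that cover at least half of this range, and one such piece in each. The margin $\Delta$ falls in a chosen piece with probability at least
\begin{equation}\label{eq:lucky}
\frac{\ell}{16\epsilon}\ge c\min\{1,\sqrt{\log Q}/M\}.
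\end{equation}

\emph{Step 3: these margins are attacked successfully.}
Fix $\Delta$ in a chosen piece $J$. Bounding the Gaussian density from below on $J$ gives
\[
\Pp(f(y)\in H)\ge\frac{e^{-\ell^2/(2\tau^2)}}{64\sqrt{2\pi}\,M}.
\]
We have $\ell^2/(2\tau^2)\le8M^2\le d/1000$, so the error term in Lemma~\ref{lem:trial} is at most a quarter of this bound for large $d$. We also have $\ell^2/(2\tau^2)\le\frac14\log Q$. Each trial therefore succeeds with probability at least $Q^{-1/4}/(644M)$.

The expected number of successful trials is at least $Q^{3/4}/(3864d^2M)$. This exceeds $1$ for large $d$, because $Q\ge d^4$ and $M\le\sqrt d$. The trials are conditionally independent, so one succeeds with probability at least $1-1/e$. Together with \eqref{eq:lucky} and the probability that $w$ is typical, this proves the lower bound.

\paragraph{Part (iii).}
Let $x_1$ be the first query, and let $b$ be $f(x_1)$ rounded to $\epsilon\mathbb Z$. The wrapper stores a vector $g$, initially zero. On query $x$, it sets $v=x-x_1$, so that $\|v\|\le2R$. While $|\langle\nabla f-g,v\rangle|>\epsilon/2$, it adds $\pm\epsilon v/(8R^2)$ to $g$, with the sign of that inner product. It then answers $b+\langle g,v\rangle$, which is within $\epsilon$ of $f(x)$.

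Each update decreases $\|\nabla f-g\|^2$ by at least $\epsilon^2/(16R^2)$. If $\|\nabla f\|\le2$, there are therefore at most $D=64d/M^2$ updates, and $b$ has at most $5\sqrt d$ possible values.

Fix the attacker's coins. The transcript is determined by $b$ and by the times and signs of the updates. When $\|\nabla f\|\le2$, all queries thus lie in a fixed set of at most $5\sqrt d\,Q(2Q+1)^D$ points. Each fixed point of $\B$ has negative loss with probability at most $\bar\Phi(\sqrt d/4)\le e^{-d/32}$. The success probability is at most
\[
e^{-d/2}+5\sqrt d\,Q\,(2Q+1)^{64d/M^2}e^{-d/32}.
\]
For large $C$ and $d$, this is at most $e^{-cd}$, since $C\log Q\le M^2\le d$. \qed

\end{document}
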